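# Receiver-Transmitter Feedback Can Take a Binary Sender from Almost Zero to Almost One Bit with Two Relays, but Not with One

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We ask how much feedback from the receiver to the sender can add to the capacity of a discrete memoryless relay network. For every $\varepsilon>0$ we construct a two-relay network, with binary sender input and binary receiver output, whose capacity is at most $\varepsilon$ without feedback and at least $1-\varepsilon$ with it. The relay alphabets depend on $\varepsilon$, and each relay by itself observes pure noise. On this network, the feedback rates of Tebbi et al. and of Wu are also at most $\varepsilon$. The second relay is necessary: for every single-relay channel with finite alphabets and a $q$-ary sender, the capacities without and with feedback satisfy $C\ge C_{\rm fb}^4/\big(84q^2(\log q+5)\big)$.**

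*Keywords- relay network; receiver-transmitter feedback; feedback gain; compress-and-forward; secret sharing.*

## I. INTRODUCTION

Cover and El Gamal [1] showed that a relay channel attains its cut-set bound when the receiver's output is fed back to the relay. When the output returns only to the sender, the capacity is unknown in general. Coding schemes for this case were given in [2] and [3].

Tebbi, Mirmohseni, Ahmadian Attari and Aref [4] extended the problem to two relays that exchange no information. In their scheme both relays compress their observations, and the sender decodes the compression indices from the feedback and helps to deliver them. Wu [5] later treated any number of relays, combining compression, partial decoding and feedback from all nodes. With enough feedback, his rate contains noisy network coding [6].

These achievable rates do not show how much the feedback can be worth. Unbounded gains are known in networks with several messages, such as the interference channel [7]. In relay networks, a low-rate cooperation device can give a gain of infinite slope [8]. Converses below the cut-set bound for the relay channel without feedback appear in [9] and [10]. To our knowledge, the possible range of the two capacities has not been determined, even for a binary sender.

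In this paper we determine the closure of this range for two relays. With binary sender input and receiver output, and arbitrary finite relay alphabets, the pairs $(C,C_{\rm fb})$ are dense in the triangle $0\le C\le C_{\rm fb}\le1$. Near the corner $(0,1)$, the rates of [4] and [5, Theorem 3] are almost zero on our networks, so they miss almost the whole bit that the sender can transmit. We then prove that a single relay behaves differently. For a fixed sender alphabet, its two capacities are polynomially related, uniformly in all other alphabets.

Several ingredients come from earlier work. Our relay outputs form a non-signaling box [11], and computing on additive shares with such boxes is an idea of van Dam [12]. The converse for our network uses the random access coding inequality [13], and the shares are added over the channel as in [14]. The single-relay proof starts from the auxiliary variables of [10]. It adapts them to feedback and turns them into a code by the sampling methods of [15] and [16].

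Section II defines the model and the network. Section III states the results, Section IV proves them, and Section V concludes.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are to base 2, $h$ is the binary entropy function, and $x^+=\max\{x,0\}$. Addition modulo 2 is written $\oplus$ and acts componentwise. We write $Y^i=(Y_1,\dots,Y_i)$ and $Y_i^n=(Y_i,\dots,Y_n)$ for time sequences. When a node index is present, it comes first, as in $Y_{0,i}$ and $Y_0^n$.

*Definition 1:* As in [4], a discrete memoryless two-relay network is a law $p(y_0,y_1,y_2|x_0,x_1,x_2)$ on finite alphabets. The sender has a uniform message $W$ and chooses $X_0$. Each relay chooses its input, $X_1$ or $X_2$, from its own past outputs, $Y_1$ or $Y_2$. The receiver estimates $W$ from $Y_0^n$. Without feedback, $X_{0,i}$ is a function of $W$. With receiver-transmitter feedback, it is a function of $(W,Y_0^{i-1})$. The suprema of the rates achievable with vanishing average error probability are $C$ and $C_{\rm fb}$, respectively. A single-relay channel is the case in which relay 2 is absent.

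The cut-set bound gives $C\le C_{\rm fb}\le\log|\mathcal X_0|$.

To describe our network, fix integers $k,\ell\ge1$ and put $L=2^\ell$. A *word* is an element of $\{0,1\}^k$, an *address* is an element of $\{0,1\}^\ell$, and a *table* is a map from addresses to words. For a bit $b$, a word $d$ and a table $t$, define

$$\sigma_b(d_1,\dots,d_k)=(d_2,\dots,d_k,b),\qquad (\rho_bt)(u_1,\dots,u_\ell)=t(b,u_1,\dots,u_{\ell-1}).$$

The map $\rho_b$ is linear. For an address $j=(j_1,\dots,j_\ell)$, every entry of the table $\rho_{j_\ell}\cdots\rho_{j_1}t$ equals $t(j)$.

*Definition 2:* Let $0<\alpha\le\beta\le1$, and choose $\eta\in[0,1/2)$ with $1-h(\eta)=\beta$. The network $\mathcal N(\alpha,\beta,k,\ell)$ has inputs

$$x_0\in\{0,1\},\qquad x_1=(a_1,j,d),\qquad x_2=(a_2,t),$$

where $a_1,a_2$ are bits, $j$ is an address, $d$ is a word and $t$ is a table. At each use, the network independently draws a uniform address $J$, uniform tables $T$ and $K$, and bits $E\sim\mathrm{Bern}(\alpha)$ and $N\sim\mathrm{Bern}(\eta)$. Its outputs are

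$$Y_0=a_1\oplus a_2\oplus N,\tag{1}$$

$$Y_1=(J,D,E,K),\qquad D=T(J)\oplus\sigma_{x_0}\big(d\oplus t(j)\big),\tag{2}$$

$$Y_2=(T,E,K'),\qquad K'=K\oplus\rho_Bt,\quad B=Ex_0.\tag{3}$$

Thus the relays jointly hold the word $D\oplus T(J)$, into which the sender shifts one bit per use. Relay 2 does not know which of its $L$ entries matters. The table $K'$ lets a sender who knows $J$ select that entry on behalf of relay 2.

## III. MAIN RESULTS

*Theorem 1:* For every $k$, the network $\mathcal N(\alpha,\beta,k,\ell)$ satisfies

$$\alpha\le C\le\alpha+\frac1L.\tag{4}$$

For fixed $\alpha,\beta,\ell$, its feedback capacity satisfies

$$C_{\rm fb}\le\beta,\qquad \lim_{k\to\infty}C_{\rm fb}=\beta.\tag{5}$$

*Theorem 2:* On $\mathcal N(\alpha,\beta,k,\ell)$, each of the following rates is at most $\alpha+1/(L-1)$:

1. the rate of [4, Theorem 1];
2. its joint decoding variant in [4, Appendix C];
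3. the rate of [5, Theorem 3], even with unlimited feedback to the sender from the receiver and both relays.

Taking $\ell$ large and then $k$ large gives the following consequence.

*Corollary 1:* Over two-relay networks with binary $X_0$ and $Y_0$ and arbitrary finite relay alphabets, the pairs $(C,C_{\rm fb})$ are dense in the triangle $0\le C\le C_{\rm fb}\le1$. For every $\varepsilon>0$, one such network has $C_{\rm fb}\ge1-\varepsilon$, while $C$ and all the rates in Theorem 2 are at most $\varepsilon$.

*Remark 1:* In Definition 2, the marginal laws of $Y_1$ and $Y_2$ do not depend on any input. Under every code, each relay therefore observes an i.i.d. sequence independent of the message. The sender cannot pass the feedback on to a relay, and the relays cannot signal to each other. There is also no direct link. The construction relies on the dependence of the *joint* law of $(Y_1,Y_2)$ on all three inputs.

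*Remark 2:* The scheme proving (5) uses feedback on a fraction of the symbols that tends to zero as $k\to\infty$. Hence $\varepsilon$ feedback bits per use suffice for the second statement of Corollary 1.

*Theorem 3:* Every discrete memoryless single-relay channel with $|\mathcal X_0|=q\ge2$ satisfies

$$C\ \ge\ \frac{C_{\rm fb}^{\,4}}{84\,q^2(\log q+5)}.\tag{6}$$

In particular, $C\ge C_{\rm fb}^4/2016$ for a binary sender. The bound remains true if $C_{\rm fb}$ is replaced by the capacity with both the receiver's and the relay's outputs fed back to the sender.

*Remark 3:* The cut-set bound cannot replace $C_{\rm fb}$ in (6). Take $k=1$, let the relay observe $T$ and send a bit $a$, and let the receiver observe $(a,J,T(J)\oplus x_0)$. The cut-set bound is 1, while the argument of Appendix A gives $C\le1/L$.

*Remark 4:* Relays with identical observations act as one relay, so Theorem 3 covers them. The first statement of Corollary 1 therefore requires relays with different observations.

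## IV. PROOFS

*Proof of Theorem 1:* The upper bound in (4) is proved in Appendix A. By (1), every feedback code has $I(W;Y_0^n)\le n(1-h(\eta))$, so $C_{\rm fb}\le\beta$.

For achievability we use Elias's theorem [17]: on the binary symmetric and binary erasure channels, binary linear codes attain vanishing maximal error probability at every rate below capacity.

Say that the relays *share* a vector if they hold vectors $c_1,c_2$ whose sum is that vector. A shared vector can be delivered at any rate below $\beta$. Both relays apply the same linear encoder and send the results as their bits $a_1$ and $a_2$. By (1), the receiver sees the codeword of $c_1\oplus c_2$ through a binary symmetric channel of capacity $\beta$. Below, all unspecified inputs are zero.

*Coding without feedback:* Relay 2 always inputs the table $t(u)=(u_1,\dots,u_1)$. By (3), the first bits of $K(0)$ and $K'(0)$ then add to $EX_0$. The sender uses a linear code of rate below $\alpha$ for the erasure channel in which $E=0$ marks an erasure.

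With probability tending to one, the unerased code bits determine the message. They do so through a linear map that depends only on $E^n$, which both relays know. Each relay applies this map to its own bits. The relays then share the message and deliver it during the next block. Using many blocks gives $C\ge\alpha$.

*Encoding with feedback:* Fix $0<\beta'<\beta$, and put $n_1=\lceil k/\beta'\rceil$ and $r=\lceil\sqrt k\,\rceil$. One word $w$ is sent per frame. A frame has $n_1+2\ell r$ slots, divided into three phases.

*Phase 1 ($n_1$ slots).* In the first $k$ slots, the sender inputs the bits of $w$. In slots $2,\dots,k$, relay 1 inputs the pair $(J,D)$ from the preceding slot, and relay 2 inputs the table $T$ from that slot. By (2), each slot shifts one bit into $D\oplus T(J)$. The outputs $J^*,D^*,T^*$ of slot $k$ therefore satisfy

$$D^*\oplus T^*(J^*)=w.\tag{7}$$

Throughout this phase, the bits $a_1,a_2$ deliver the shared word of the preceding frame.

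*Phase 2 ($\ell r$ slots).* Relay 1 sends each bit of $J^*$ as $a_1$, repeating it $r$ times. The sender estimates $J^*$ from the feedback by majority decisions.

*Phase 3 ($\ell$ groups of $r$ slots).* Relay 2 starts with the table $t_0=T^*$, and relay 1 with the table $t'_0=0$. In every slot of group $s$, the sender inputs its estimate of the bit $J^*_s$, and relay 2 inputs $t_{s-1}$. Both relays select the first slot of the group with $E=1$, or the last slot if there is none. From its outputs they form

$$t_s=K'\quad\text{at relay 2},\qquad t'_s=K\oplus\rho_{J^*_s}t'_{s-1}\quad\text{at relay 1}.$$

*Decoding:* Suppose that the sender's estimate is correct and that every group contains a slot with $E=1$. By (3) and linearity,

$$t_s\oplus t'_s=\rho_{J^*_s}(t_{s-1}\oplus t'_{s-1}).\tag{8}$$

Hence $t_\ell(0)\oplus t'_\ell(0)=T^*(J^*)$. By (7), the words $c_1=D^*\oplus t'_\ell(0)$ and $c_2=t_\ell(0)$ add to $w$. The receiver decodes this sum in Phase 1 of the next frame.

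Let $e_k\to0$ be the maximal error probability of the linear code of dimension $k$ and length $n_1$. By Hoeffding's inequality and the union bound, the error probability of a word is at most

$$p_k=\ell e^{-2r(1/2-\eta)^2}+\ell(1-\alpha)^r+e_k,$$

which tends to zero.

The estimate of $w$ depends only on $w$, on $(J,T)$ in Phase 1, on $N$ in Phase 2, on $(E,K)$ in Phase 3, and on $N$ in the next Phase 1. These sets of noise variables are disjoint for different words. The frames thus form a memoryless channel from words to words. An outer code and Fano's inequality give

$$C_{\rm fb}\ge\frac{(1-p_k)k-1}{n_1+2\ell r}.\tag{9}$$

The right side tends to $\beta'$, which proves (5). ∎

*Proof of Theorem 2:* In each rate expression, let $Q$ collect $X_1$, $X_2$ and all auxiliary variables other than the compressed outputs. The randomness of the network is independent of $(Q,X_0)$. Each relay's compressed output is generated from $Q$ and that relay's observation. We show that every positive rate $R$ in question satisfies

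$$R\le I(X_0;Y_0,Y_1,\hat Y_2|Q),\tag{10}$$

$$I(\hat Y_2;Y_2|Q,X_0,Y_0,Y_1)\le1.\tag{11}$$

*The rates of [4]:* Here $Q=(V_1,V_2,X_1,X_2)$, and the input law is

$$p(v_1)p(v_2)p(x_1|v_1)p(x_2|v_2)p(x_0|v_1,v_2).$$

All mutual information terms between $(V_1,X_1)$ and $(V_2,X_2)$ vanish. The rate expression [4, (1)] equals $I(X_0;Y_0,\hat Y_1,\hat Y_2|Q)$, so (10) follows by data processing.

For individual decoding, take the first entry of the minimum in [4, (3)]. For joint decoding, combine [4, (6), (19), (30)]. In both cases, data processing gives

$$I(\hat Y_2;Y_2|V_2,X_2)\le I(X_2;X_0,Y_0,V_1,X_1|V_2)+I(\hat Y_2;V_1,X_1,X_0,Y_0,Y_1|V_2,X_2).$$

The first term on the right is at most $H(Y_0)\le1$, since $X_2$ is independent of $(X_0,V_1,X_1)$ given $V_2$. Moving the second term to the left gives (11), since $\hat Y_2$ is generated from $(V_2,X_2,Y_2)$.

*The rate of [5]:* Use [5, (12a), (12b)] with $\mathcal T=\emptyset$. The partial decoding terms vanish because each relay output is independent of $Q$. The receiver's compressed output is generated from $Y_0$ and can be dropped. The two inequalities then imply

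$$R\le I(X_0;Y_0,\hat Y_1,\hat Y_2|Q),\qquad R\le1-I(\hat Y_1,\hat Y_2;Y_1,Y_2|Q,X_0,Y_0).$$

The first gives (10). The second gives (11) by the chain rule.

Appendix A shows that (11) implies

$$I(X_0;Y_0,Y_1,\hat Y_2|Q)\le\alpha+\frac1{L-1}.\tag{12}$$

Together with (10), this proves the theorem. ∎

*Proof of Theorem 3:* Write $X,A,Y,Z$ for $X_0,X_1,Y_0,Y_1$. Let $R$ be the capacity when the sender sees both $Y^{i-1}$ and $Z^{i-1}$. It suffices to prove (6) with $R$ in place of $C_{\rm fb}$, and we may assume $R>0$. Put

$$C_r=\max_x\max_{p(a)}I(A;Y|X=x),\qquad \Lambda=C_r+\log q+5.$$

The cut-set bound holds with any feedback [1], so $R\le\log q$ and $R\le\max_pI_p(X,A;Y)$. Given $p(x,a)$, let $p'(x,a)=p(a)/q$, and let $p'_Y$ be its output law. Since $p\le qp'$ and $p'$ is a product law,

$$\begin{aligned}I_p(X,A;Y)&\le\sum_{x,a}p(x,a)\,D\big(p_{Y|x,a}\,\|\,p'_Y\big)\le qI_{p'}(X,A;Y)\\&\le q\big(I_{p'}(X;Y|A)+I_{p'}(A;Y|X)\big).\end{aligned}$$

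A constant relay input shows that $I_{p'}(X;Y|A)\le C$. Therefore

$$R\le q(C+C_r).\tag{13}$$

If $C\ge R/(2q)$, then (6) follows from $R^3\le\log^3q\le42q(\log q+5)$. We may thus assume that $C_r\ge R/(2q)$.

Take any feedback code of length $n$ with $\bar R=I(W;Y^n)/n>0$. Appendix B extracts from it finite random variables $S,U,Y,Z,F$ and functions $x(s,u)$ and $a(s)$, with joint law

$$p(s,u)\;p\big(y,z\,|\,x(s,u),a(s)\big)\;p(f|s,u,y,z),\tag{14}$$

such that

$$\bar R=I(U;Y,F|S)-I(U,Y;F|S,Z),\tag{15}$$

$$I(F;Z|S,Y)\le C_r+\log q.\tag{16}$$

It also shows that $\lambda=\log\dfrac{p(F|S,Z)}{p(F|S,Y)}$ satisfies

$$\mathbb E\,\lambda^++3\le\Lambda.\tag{17}$$

We now build a *trial* without feedback. It consists of one channel use and a short relay message, after which the receiver guesses the sender's symbol. Conditional laws are taken from (14) and are chosen arbitrarily when the condition has probability zero. Let $\gamma=2^{-\bar R/(2\Lambda)}$.

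*Random coding:* The relay and the receiver share the following independent variables:

- a value $s$ drawn from $p(s)$;
- an exponential variable $\xi_f$ of mean 1 for each value $f$ of $F$;
- an integer $m\ge0$ with $\Pr\{m\ge i\}=\gamma^i$.

Note that $\mathbb E\,m=1/(\gamma^{-1}-1)\le2\Lambda/(\bar R\ln2)<3\Lambda/\bar R$.

*Partitioning:* The values of $F$ are placed independently and uniformly into $2^m$ cells. Both nodes know the partition.

*Encoding:* The sender inputs a symbol $x$, and the relay inputs $a(s)$. On observing $z$, the relay selects the value $f^*$ that minimizes $\xi_f/p(f|s,z)$. Its message is the $m$-bit index of the cell containing $f^*$.

*Decoding:* On observing $y$, the receiver selects the value $\hat f$ in that cell that minimizes $\xi_f/p(f|s,y)$. It draws $\hat u$ from $p(u|s,y,\hat f)$ and outputs $\hat x=x(s,\hat u)$. Division by zero gives $+\infty$, and ties are broken arbitrarily.

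Appendix C shows that, for every $x$ and every $(s,y,z,f)$ of positive probability under (14),

$$\Pr\{f^*=\hat f=f\,|\,x,s,y,z\}\ge p(f|s,z)\,\gamma^{\lambda^++3}.\tag{18}$$

Let $P_c$ be the probability that $\hat x=x$ when $x$ is uniform. Summing over the support of (14) gives

$$\begin{aligned}qP_c&\ge\sum_{s,u,y,z,f}p(s)\,p\big(y,z|x(s,u),a(s)\big)\,p(f|s,z)\,\gamma^{\lambda^++3}\,p(u|s,y,f)\\&=\mathbb E\left[\frac{p(U|S,Y,F)}{p(U|S)}\cdot\frac{p(F|S,Z)}{p(F|S,U,Y,Z)}\cdot\gamma^{\lambda^++3}\right],\end{aligned}$$

where the expectation is under (14). By (15), the logarithm of the product of the two fractions has mean $\bar R$. Jensen's inequality and (17) now yield

$$qP_c\ge2^{\bar R}\gamma^\Lambda=2^{\bar R/2}.\tag{19}$$

A guess independent of $x$ would succeed with probability $1/q$. By data processing, the mutual information between $x$ and $\hat x$ is at least the binary divergence between $P_c$ and $1/q$. Let $\phi(v)=v\ln v-v+1$. This function is nonnegative, and $\phi(v)\ge(\ln v)^2/2$ for $v\ge1$. By (19), the divergence is at least

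$$\frac{\phi(qP_c)}{q\ln2}\ge\frac{\bar R^2\ln2}{8q}\ge\frac{\bar R^2}{12q}.$$

Run $n'$ independent trials, with the sender using a code for the memoryless channel from $x$ to $\hat x$. Afterward, the sender holds the input that attains $C_r$, and the relay transmits all its cell indices. Since $\mathbb E\,m<3\Lambda/\bar R$, the law of large numbers and the channel coding theorem show that $\lceil3n'\Lambda/(\bar RC_r)\rceil$ further uses suffice, with vanishing error probability.

Some realization of the shared and decoder randomness does at least as well as the average. Fixing it gives a deterministic code without feedback. Thus

$$C\ge\frac{\bar R^2/(12q)}{1+3\Lambda/(\bar RC_r)}.\tag{20}$$

The right side is continuous and increasing in $\bar R$. By Fano's inequality, we may therefore replace $\bar R$ by $R$. Finally, $C_r\ge R/(2q)$ and $R\le\log q$ give

$$1+\frac{3\Lambda}{RC_r}\le\frac{R^2+3R+6q(\log q+5)}{R^2}\le\frac{7q(\log q+5)}{R^2}.$$

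Substitution in (20) proves (6). ∎

## V. CONCLUSION

For two-relay networks with binary terminals and arbitrary finite relay alphabets, the compress-and-forward rate of [4] can be improved by almost the full bit allowed by the sender's alphabet. Almost all of this improvement requires feedback. For one relay and a fixed sender alphabet, a small capacity forces a small feedback capacity. We do not claim that the exponent 4 in (6) is optimal, and we leave open whether $C_{\rm fb}/C$ is bounded for single-relay channels with a binary sender.

## APPENDIX A

### PROOF OF THE UPPER BOUND IN (4) AND OF (12)

Let $T$ be a uniform table independent of $\Omega$, and let $J$ be a uniform address independent of $(T,\Omega,M)$. The entries of $T$ are independent given $\Omega$, so

$$I\big(T(J);M|\Omega,J\big)=\frac1L\sum_uI\big(T(u);M|\Omega\big)\le\frac1LI(T;M|\Omega).\tag{21}$$

*The upper bound in (4):* Fix a code without feedback. Let $G=(E^n,B^n,K^n)$, and let $M$ be the sequence of the $n$ bits $a_2$ sent by relay 2. The sequence $Y_0^n$ is a function of $(Y_1^n,M,N^n)$, and $N^n$ is independent of $(W,Y_1^n,M)$. Hence

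$$I(W;Y_0^n)\le I(W;G)+I(W;J^n,M|G)+I(W;D^n|G,J^n,M).\tag{22}$$

The first term equals $I(W;B^n|E^n,K^n)$ and is at most $\sum_iH(B_i|E_i)\le n\alpha$.

Because there is no feedback, $G$ is a function of $(W,E^n,K^n)$. Thus $(W,G)$, $T^n$ and $J^n$ are mutually independent. By (3) and induction, $Y_2^i$ is a function of $(G,T^i)$. So $M$ is a function of $(G,T^n)$, and the second term of (22) is zero.

Again by induction, $D^{i-1}$ and all inputs at time $i$ are functions of $(W,G,J^{i-1},T^{i-1})$. By (2) and (21), the third term is at most

$$\begin{aligned}\sum_i\big[k-H(D_i|W,G,J^n,M,T^{i-1})\big]&=\sum_iI\big(T_i(J_i);M|W,G,T^{i-1},J_i\big)\\&\le\frac1L\sum_iI(T_i;M|W,G,T^{i-1})\le\frac{H(M)}L\le\frac nL.\end{aligned}$$

Fano's inequality gives $C\le\alpha+1/L$.

*The bound (12):* Given $Q$, the output $Y_0$ is independent of $(X_0,Y_1,Y_2,\hat Y_2)$, so it can be dropped from (11) and (12). Now put $G=(E,B,K)$ and $\Omega=(Q,X_0,G)$, and let

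$$\mu=I(T;\hat Y_2|\Omega),\qquad \nu=I(D;\hat Y_2|\Omega,J).$$

The address $J$ is independent of $(T,\Omega,\hat Y_2)$, and $D\oplus T(J)$ is a function of $\Omega$. So (21) gives $L\nu\le\mu$.

The tuples $(Q,X_0,Y_1)$ and $(\Omega,J,D)$ determine each other. Given them, $Y_2$ and $T$ determine each other. By the chain rule, the left side of (11) equals $\mu-\nu$. Therefore $\nu\le1/(L-1)$.

Finally, $Y_2$ is a function of $(Q,G,T)$, and $(T,J)$ is independent of $\Omega$. Hence $I(X_0;J,\hat Y_2|Q,G)=0$, and

$$I(X_0;Y_1,\hat Y_2|Q)\le I(X_0;G|Q)+k-H(D|\Omega,J,\hat Y_2)\le\alpha+\nu.$$

This proves (12). ∎

## APPENDIX B

### PROOF OF (14)-(17)

Put $U_i=(W,Y^{i-1})$ and $F_i=Y_{i+1}^n$. Let $\iota$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Define

$$S=(\iota,Z^{\iota-1}),\qquad (U,F,Y,Z)=(U_\iota,F_\iota,Y_\iota,Z_\iota).$$

The relay input is a function of $S$, and the sender input is a function of $(S,U)$. Memorylessness gives (14).

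Let $\Phi_i=I(U_i;Y_i^n|Z^{i-1})$. Then $\Phi_1=I(W;Y^n)$, $\Phi_{n+1}=0$, and

$$\Phi_i-\Phi_{i+1}=I(U_i;Y_i,F_i|Z^{i-1})-I(U_i,Y_i;F_i|Z^{i-1},Z_i).$$

Averaging over $i$ gives (15).

For (16), write

$$nI(F;Z|S,Y)=\sum_i\big[H(F_i|Z^{i-1},Y_i)-H(F_i|Z^i)\big]+\sum_iI(F_i;Y_i|Z^i).$$

Since $H(F_i|Z^{i-1},Y_i)=H(F_{i-1}|Z^{i-1})-H(Y_i|Z^{i-1})$, the first sum telescopes to

$$H(Y^n)-\sum_iH(Y_i|Z^{i-1})\le\sum_iI(Z^{i-1};Y_i).$$

The second sum is at most

$$\begin{aligned}\sum_i\big[H(Y_i|Z^i)-H(Y_i|F_i,Z^n)\big]&=\sum_iH(Y_i,Z_i|Z^{i-1})-H(Y^n,Z^n)\\&=\sum_iI(Y^{i-1};Y_i,Z_i|Z^{i-1})\le\sum_iH(X_i|Z^{i-1}).\end{aligned}$$

The last step uses the Markov chain $Y^{i-1}\to(X_i,Z^{i-1})\to(Y_i,Z_i)$. For each $i$,

$$I(Z^{i-1};Y_i)+H(X_i|Z^{i-1})\le I(Z^{i-1};Y_i|X_i)+H(X_i)\le I(A_i;Y_i|X_i)+\log q.$$

This is at most $C_r+\log q$, which proves (16).

For (17), write $\lambda=\lambda_1-\lambda_2$, where

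$$\lambda_1=\log\frac{p(F|S,Y,Z)}{p(F|S,Y)},\qquad \lambda_2=\log\frac{p(F|S,Y,Z)}{p(F|S,Z)}.$$

Then $\lambda^+\le\lambda_1+(-\lambda_1)^++(-\lambda_2)^+$. For $j=1,2$, we have $(-\lambda_j)^+\le2^{-\lambda_j}$ and $\mathbb E\,2^{-\lambda_j}\le1$. Hence $\mathbb E\,\lambda^+\le I(F;Z|S,Y)+2$, and (17) follows from (16). ∎

## APPENDIX C

### PROOF OF (18)

The first step is a form of the Poisson matching lemma [16]. Fix $(x,s,y,z)$, which is independent of $m$, the partition and the $\xi_f$. Abbreviate $\kappa(\cdot)=p(\cdot|s,z)$ and $\pi(\cdot)=p(\cdot|s,y)$, so that $2^\lambda=\kappa(f)/\pi(f)$.

The event $f^*=f$ has probability $\kappa(f)$. Given this event, $\tau=\xi_f/\kappa(f)$ and the differences $\xi_g-\tau\kappa(g)$, $g\ne f$, are independent exponential variables of mean 1.

A value $g\ne f$ can displace $f$ at the receiver only if it lies in the same cell and $\xi_g\le\tau\pi(g)2^\lambda$. Given $m$ and $\tau$, this has probability at most $2^{-m}\tau\pi(g)2^\lambda$. Summing over $g$ and averaging over $\tau$ gives

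$$\Pr\{\hat f\ne f\,|\,f^*=f,\,m\}\le2^{\lambda-m}.$$

Let $i_0=\lceil\lambda^+\rceil$. The event $m\ge i_0$ has probability $\gamma^{i_0}$, and given it, $m-i_0$ has the original law of $m$. Since $\mathbb E\,2^{-m}=(1-\gamma)/(1-\gamma/2)$,

$$\Pr\{\hat f=f\,|\,f^*=f\}\ge\gamma^{i_0}\big(1-\mathbb E\,2^{-m}\big)=\frac{\gamma^{i_0+1}}{2-\gamma}\ge\gamma^{i_0+2}\ge\gamma^{\lambda^++3}.$$

Multiplying by $\kappa(f)$ gives (18). ∎
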